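# Greedy Hardening of Soft Databases: Faster Algorithms and a Triangle Barrier

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hardening a soft database means deciding which of its references name the same object. Cohen, Kautz and McAllester proposed a greedy algorithm for this task. They stated that it runs in time $O(|S|k^3d\log(|S|kd))$ on $|S|$ tuples of arity at most $k$, with at most $d$ possible interpretations per reference. We compute exactly the same output in expected time $O(|S|kd\log(2k)\log(|S|k))$ when the graph of possible interpretations is bipartite (no reference has both incoming and outgoing arcs), transitive, or of bounded depth. We also show that the earlier bound, if valid for all graphs, would yield nearly linear time triangle detection, already from the case $k=d=2$. For arbitrary graphs with $m$ arcs we obtain expected time $\tilde O(|S|k\sqrt m)$. For fixed $k$ and $d$ this is $\tilde O(|S|^{3/2})$, whereas the published implementation can take quadratic time. For graphs excluding a fixed minor we obtain expected time $\tilde O(|S|k)$, whatever the value of $d$.

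**Categories and Subject Descriptors**
F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

**General Terms**
algorithms, data integration

## 1. INTRODUCTION

A database assembled from text, or from several independent sources, usually has many names for one object. Cohen, Kautz and McAllester [8] call such a database *soft*. They *harden* it by interpreting some references as others. Each interpretation has a price, and it pays off when it makes stored facts coincide. Their greedy algorithm keeps adopting the most profitable interpretation until none is profitable. Their main result, Theorem 5.1, states that the whole run takes time $O(|S|k^3d\log(|S|kd))$.

```
Soft facts:
  author("J. Rivera", paper1).       author("J. Rivera", paper2).
  author("Julia Rivera", paper1).    author("Julia M. Rivera", paper2).

Possible interpretations:
  "J. Rivera" -> "Julia Rivera" -> "Julia M. Rivera"
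```

**Figure 1: Evidence travels along a chain of interpretations**

Two things make the algorithm expensive. The first is the width of the tuples. A change to one of the $k$ arguments of a tuple affects up to $kd$ hypothetical rewritings of it, each of length $k$. We let these rewritings share their common parts, which reduces the factor $k^3$ to $k\log(2k)$. A factor $k$ is needed just to read the input.

The second is shown in Figure 1. Initially the second interpretation saves nothing. Once the first is adopted, "Julia Rivera" inherits a paper, and the second saves a tuple. On a long chain, a large body of facts may have to be compared with a new reference at every step. The analysis printed in [8] does not account for this cost. We show that chains can be used to detect triangles in a graph, so no implementation is nearly linear on all inputs unless triangle detection is too.

Our main result, Theorem 4.1, addresses both difficulties. It improves the bound of [8] by a factor of order $k^2/\log(2k)$ when chains are short or interpretations are transitive. It removes $d$ from the bound when the graph of interpretations excludes a fixed minor. For fixed $k$ and $d$, it is subquadratic on every input.

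## 2. A FORMAL VIEW OF GREEDY HARDENING

We use the model of [8]. A *soft database* $S$ is a set of tuples $R(r_1,\dots,r_n)$, where $R$ is a relation symbol, the $r_i$ are *references*, and $1\le n\le k$. A reference may appear several times in a tuple. An *occurrence* is a tuple together with one of its argument positions. Let $N\le |S|k$ be the number of occurrences.

We are also given a set $I_{\rm pot}$ of $m\ge1$ arcs $u\to v$ between distinct references, each with a nonnegative weight. An *interpretation* is an acyclic set $I\subseteq I_{\rm pot}$ with at most one arc leaving each reference. Following $I$ from $r$ leads to a *root* $I(r)$, and references with the same root form a *class*. Replacing each reference by its root turns a tuple $\Phi$ into $I(\Phi)$ and turns $S$ into the set $I(S)$. For parameters $\lambda_1,\lambda_2\ge0$, the cost of $I$ is

$$c(I)=w(I)+\lambda_1|I(S)|+\lambda_2|I|,$$

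where $w(I)$ is the total weight of its arcs.

An arc $u\to v$ is a *candidate* if $u$ is a root and $v$ lies in another class. Its *gain* $g$ is the decrease in $|I(S)|$ caused by adding it. The gain depends only on the unordered pair of classes being merged. A candidate of weight $w$ lowers the cost by

$$\Delta=\lambda_1g-w-\lambda_2. \tag{1}$$

The *greedy algorithm* starts from $I=\emptyset$. While some candidate has $\Delta>0$, it adds one with the largest $\Delta$, breaking ties by the input order. Every arc is initially a candidate, and an arc that ceases to be one never becomes one again.

An arc with an end that does not occur in $S$ always has gain zero and is never chosen. Among arcs with the same tail and head, only the best can be chosen. We assume that these useless arcs have been removed, which takes one pass over the input. Thus every reference has an occurrence, $N\ge2$, and $m\le N^2$.

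We use three parameters of $I_{\rm pot}$.

- The *ambiguity* $d$ is the largest number of arcs leaving one reference.
- The *path ambiguity* $p$ is the maximum, over simple directed paths $P$, of the number of distinct heads of arcs whose tails lie on $P$. Clearly $d\le p$.
- The *minor density* $\mu$ is the largest ratio of edges to vertices in a simple minor of the undirected graph underlying $I_{\rm pot}$.

As in [8], $I_{\rm pot}$ is *bipartite* if no reference is both a tail and a head. In that case $p=d$. It is *transitive* if arcs $u\to v$ and $v\to z$ with $u\ne z$ always come with an arc $u\to z$. In that case $p\le d+1$, because every head counted for a path is its first vertex or an out-neighbor of that vertex. It has *depth* $h$ if its longest simple directed path has $h$ arcs. In that case $p\le(h+1)d$.

We work on a RAM with references and relation symbols numbered consecutively, and with unit-cost arithmetic on weights and cost parameters. Randomness is used only in hash dictionaries, so the output is always exact. Balanced search trees give deterministic algorithms at the cost of another factor $\log N$. Logarithms are to base 2, and $\tilde O$ hides powers of $\log N$.

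## 3. GREEDY HARDENING IS TRIANGLE-HARD

The implementation in [8] stores an *effect assertion* for each arc and each hard tuple containing the class of the arc's tail. Its analysis uses the claim that there are at most $|S|kd$ assertions, and refers to a full version, which we have not seen, for the details.

That count can fail. Take the tuples $R(a_0,g_i)$ and $R(a_i,g_i)$ for $1\le i\le n$, and the arcs $a_0\to a_1\to\cdots\to a_n$ of weight zero. Let $\lambda_1=1$ and $\lambda_2=0$. The greedy algorithm adds the arcs from left to right, and the class of $a_0$ always occurs in $n$ hard tuples. At the end there are $n^2$ assertions, although $|S|kd=4n$. Discarding the assertions of noncandidates does not help, since $n^2$ assertions are still created during the run.

An extension of this example is an obstacle for every implementation, even an approximate one. For $\alpha\ge1$, an *$\alpha$-greedy run* always adds a candidate whose $\Delta$ is at least $1/\alpha$ times the largest, and stops when no candidate has $\Delta>0$. Recall that the *degeneracy* of a graph is the least $\delta$ for which it has an acyclic orientation with out-degrees at most $\delta$. Such an orientation can be found in linear time [14].

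THEOREM 3.1. *Fix an integer $\alpha\ge1$. Given a graph $G$ with $e\ge1$ edges, no isolated vertices and degeneracy $\delta$, one can construct in time $O(e)$ a hardening instance with*

$$|S|=4e,\qquad k=2,\qquad m\le2e,\qquad d\le2,\qquad p\le2\delta,$$

*together with a set of test arcs. Every $\alpha$-greedy run on this instance adds a test arc if and only if $G$ has a triangle.*

PROOF. Orient $G$ acyclically with out-degrees at most $\delta$, and let $\Gamma(x)$ be the set of out-neighbors of $x$. Then $G$ has a triangle exactly when $\Gamma(x)\cap\Gamma(y)\neq\emptyset$ for some $x$ and some $y\in\Gamma(x)$.

For each $x$, list $\Gamma(x)$ as $y_1,\dots,y_n$. For $1\le i\le n$, put into $S$ the four tuples

$$R(a_{x,0},c_{y_i}),\qquad R(b_x,c_{y_i}),\qquad R(a_{x,0},g_{x,i}),\qquad R(a_{x,i},g_{x,i}).$$

Add a *shift arc* $a_{x,i-1}\to a_{x,i}$ of weight $\alpha$. If $\Gamma(y_i)\ne\emptyset$, add a *test arc* $a_{x,i}\to b_{y_i}$ of weight zero. Set $\lambda_1=\alpha+1$ and $\lambda_2=0$. The bounds on the parameters are immediate.

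We claim that, until a test arc is added, the class of $a_{x,0}$ has the form $\{a_{x,0},\dots,a_{x,i}\}$ with root $a_{x,i}$, and all other classes are singletons. In such a state the candidates belonging to $x$ are as follows.

- An arc leaving $a_{x,j}$ with $j>i$ has gain zero.
- The shift arc leaving $a_{x,i}$, if present, has gain 1, from the two tuples containing $g_{x,i+1}$. It has $\Delta=1$.
- The test arc leaving $a_{x,i}$, if present, has $\Delta=(\alpha+1)\,|\Gamma(x)\cap\Gamma(y_i)|$.

The claim follows by induction. It also follows that the first test arc added, if there is one, witnesses a triangle.

Conversely, suppose that $\Gamma(x)\cap\Gamma(y_i)\ne\emptyset$ and that no test arc is ever added. The run cannot stop before it has added every shift arc. So at some time the class of $a_{x,0}$ has root $a_{x,i}$. A test arc then has $\Delta\ge\alpha+1$, and the next arc added must have $\Delta>1$. No shift arc qualifies, which is a contradiction. $\square$

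The bound of [8], if valid for all inputs, would therefore detect triangles in time $O(e\log e)$. No algorithm with time $e^{1+o(1)}$ is known, and it has been conjectured that none exists [1]. The classical bounds are $O(e\delta)$ [7] and $e^{2\omega/(\omega+1)+o(1)}$ [3], where $\omega\ge2$ is the exponent of matrix multiplication. The recent advances on sparse triangle problems [2, 6] do not give nearly linear time either. Theorem 3.1 itself is an unconditional reduction.

## 4. A FASTER GREEDY ALGORITHM

In view of Theorem 3.1, we look for a bound in which $d$ is replaced by a quantity that accounts for chains. Our main result offers three such quantities.

THEOREM 4.1. *On every instance as in Section 2, the sequence of arcs chosen by the greedy algorithm can be computed in expected time*

$$O\!\left(N\cdot\min\{\,p,\ \sqrt m,\ \mu\log N\,\}\cdot\log(2k)\cdot\log N\right),$$

*where $N\le|S|k$. The algorithm need not know $p$ or $\mu$.*

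COROLLARY 4.2. *The expected running time is*

1. *$O(|S|kd\log(2k)\log(|S|k))$ if $I_{\rm pot}$ is bipartite, transitive, or of bounded depth;*
2. *$O(|S|k\log(2k)\log^2(|S|k))$ if the graph underlying $I_{\rm pot}$ excludes a fixed minor, and in particular if $d=1$;*
3. *$O((|S|k)^{3/2}\sqrt d\,\log(2k)\log(|S|k))$ in all cases.*

PROOF. In the first case $p=O(d)$. In the second, graphs excluding a fixed minor have bounded edge density [13], so $\mu=O(1)$. When $d=1$, each component has at most one cycle and is therefore planar. The third bound follows from $m\le Nd$. $\square$

Ambiguity 2 is thus exactly where the barrier of Theorem 3.1 begins. On the instances of that theorem our bound is $O(e\delta\log e)$, within a logarithm of the triangle algorithm of [7].

We prove Theorem 4.1 by reducing the maintenance of gains to the maintenance of partial substitutions. A *trial* $t$ consists of a *target* reference $v_t$ and a set $O_t$ of occurrences. Let $S_t$ be the set of tuples with an occurrence in $O_t$. For $\Phi\in S_t$, let $\Phi^t$ be the result of overwriting those occurrences with $v_t$. Define

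$$\mathtt{val}(t)=|I(S_t)|-\bigl|\{I(\Phi^t):\Phi\in S_t\}\setminus I(S)\bigr|. \tag{2}$$

This number depends on $I$ only through its classes.

LEMMA 4.3. *If $O_t$ is the set of all occurrences of a class $X$, and $v_t$ lies in a class $Y\neq X$, then $\mathtt{val}(t)$ is the gain of merging $X$ and $Y$.*

PROOF. Let $x$ and $y$ be the two roots, and let $\sigma$ replace $x$ by $y$ everywhere. The set $A=I(S_t)$ consists of the hard tuples containing $x$, and $B=\{I(\Phi^t):\Phi\in S_t\}$ equals $\sigma(A)$. So $\sigma(I(S))=(I(S)\setminus A)\cup B$. No tuple of $B$ contains $x$, and hence $B\cap A=\emptyset$. It follows that $|\sigma(I(S))|=|I(S)|-|A|+|B\setminus I(S)|$. $\square$

Starting from singleton classes and no trials, we allow four operations.

- $\mathtt{new}(v)$ creates a trial with target $v$ and no occurrences.
- $\mathtt{insert}(t,o)$ adds an occurrence $o\notin O_t$ to $O_t$.
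- $\mathtt{meld}(t,t')$ takes two trials with the same target and disjoint occurrence sets. It replaces them by one trial with the union of these sets.
- $\mathtt{union}(r,r')$ merges the distinct classes of $r$ and $r'$.

LEMMA 4.4. *Any online sequence of these operations with at most $T$ calls to $\mathtt{new}$ and $\mathtt{insert}$ can be executed in expected time*

$$O\bigl((N+T\log(2k))\log(N+T)\bigr),$$

*with $\mathtt{val}(t)$ stored explicitly for every trial. Each operation reports a list containing all trials whose value it changed. These lists have total length $O(T)$.*

We prove this lemma in Section 6. Using it, we give two implementations of the greedy algorithm. The first attaches trials to arcs.

It maintains a forest $F$ on the references, initially without edges. When an arc $u\to v$ is chosen, $u$ becomes a child of the root $I(v)$. The trees of $F$ are thus the classes, with the same roots. A priority queue $Q$ holds arcs. The priority of an arc with trial $t$ is given by (1) with $g=\mathtt{val}(t)$, and ties are broken by input order.

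**First Implementation**

```
for each arc u -> v:
    give it a new trial with target v; insert the occurrences of u;
    put the arc in Q
loop:
    discard arcs from the top of Q until the top is a candidate
    if Q is empty or its top priority is not positive, stop
    remove the top arc u -> v;  z := I(v)
    for each arc z -> y of I_pot:  collect(u, z -> y)
    add u -> v to I;  make u a child of z in F;  union(u, z)
    update the priorities in Q that belong to reported trials

collect(r, z -> y):
    if I_pot has an arc r -> y, meld its trial into that of z -> y
    else insert the occurrences of r into the trial of z -> y,
         and call collect(r', z -> y) for each child r' of r in F
```

LEMMA 4.5. *The first implementation performs the greedy run in expected time $O(Np\log(2k)\log N)$.*

PROOF. Call an arc $r\to y$ *exposed* if no proper ancestor of $r$ in $F$ has an arc to $y$. The invariant is that each exposed arc $r\to y$ has a trial with target $y$ whose occurrences are exactly those of the subtree of $r$. This holds initially.

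Suppose $u$ becomes a child of $z$. Only the subtree of $z$ changes. If there is no arc $z\to y$, nothing changes for the arcs with head $y$. If there is one, `collect` stops exactly at the tails of the exposed arcs to $y$ in the subtree of $u$. Their subtrees and the other references visited partition the subtree of $u$. So the trial of $z\to y$ receives exactly the occurrences it needs. The arcs that lose their trials cease to be exposed. This proves the invariant.

Every candidate is exposed, and the subtree of its tail is a whole class. By Lemma 4.3 its priority is correct. The implementation therefore makes the greedy choices.

An occurrence of $r$ is inserted into a trial with target $y$ at most once. This happens initially if $r$ has an arc to $y$, and otherwise when $r$ first acquires an ancestor with such an arc. All ancestors of $r$ lie on the simple path that leads from $r$ to its root in the final interpretation. So at most $p$ targets $y$ arise for each occurrence, and $T\le m+Np\le2Np$.

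Each call of `collect` performs a meld or at least one insertion, and there are fewer than $m$ melds. There are $O(T)$ queue operations, each costing $O(\log N)$. Since $p\le N$, Lemma 4.4 gives the bound. $\square$

## 5. HARDENING WITH LONG CHAINS

When $p$ is large, we substitute into the smaller of two classes, and we keep a trial even after the arc that called for it has ceased to be a candidate.

The *size* of a class is its number of occurrences. Its *rank* is the integer part of the logarithm of its size. A *link* is an unordered pair of distinct classes joined by some arc of $I_{\rm pot}$, candidate or not. In each direction, a link stores its best candidate arc if it has one. Here "best" means least weight, with ties broken by input order. A link that stores an arc is *active*.

A link may *own* one trial. The occurrences of this trial are all those of one end, called the *near* end, and its target lies in the other end. To *build* a trial for a link, we choose an end of least rank as the near end, create the trial, and insert the occurrences. That rank is the *level* of the trial.

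Between steps, every active link owns a trial. All candidates on a link have the same gain, which is the value of its trial by Lemma 4.3. A priority queue of active links, each keyed by its best stored arc, therefore yields the greedy choice.

**Second Implementation**

Initially, build a trial for every link. When the greedy choice is $u\to v$, let $X$ and $Y$ be the classes of $u$ and $v$, let $Z=X\cup Y$, and proceed as follows.

1. Remove the arcs leaving $u$ from the links that store them. Delete the link $\{X,Y\}$ and abandon its trial.
2. Consider each owned trial with near end $W\in\{X,Y\}$. If $Z$ has larger rank than $W$, abandon the trial. Otherwise insert the occurrences of $Z\setminus W$ into it.
3. Add the arc to $I$ and call $\mathtt{union}(u,v)$. Replace $X$ and $Y$ by $Z$ in all links, and fuse links that now have the same ends. A fused link keeps the better arc in each direction. If either link still owns a trial, the fused link keeps one such trial and abandons any other.
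4. Build a trial for each active link that has none, and update the queue.

An abandoned trial simply remains in the data structure, and its reports are ignored.

The near end of an owned trial never changes rank, and the rank of the other end can only grow. This has two consequences:

- The level of an owned trial always equals the smaller rank of the ends of its link.
- A trial of level $j$ receives fewer than $2^{j+1}$ insertions in its lifetime.

LEMMA 5.1. *The number of trials built at level $j$ is at most $2\min\{m,\ \mu N/2^j,\ N^2/4^j\}$.*

PROOF. Call a class *big* if its rank is at least $j$. As the run proceeds, we partition the big classes into *regions*:

- An initial big class is a region. So is a big class formed from two classes that are not big.
- When a chosen arc joins a class that is not big to a big class, the former is added to the region containing the other end of the arc.
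- When two big classes merge, their regions stay as they are.

Regions only grow. They are disjoint, each lies within one class, and each is connected in the graph underlying $I_{\rm pot}$. Each has at least $2^j$ occurrences, so at the end there are $q\le N/2^j$ of them. Contract the final regions, delete all other references, and remove loops and parallel edges. This gives a minor $G_j$ with at most $\min\{m,\mu q,q^2\}$ edges.

When a trial of level $j$ is built, both ends of its link are big. Choose an arc joining them. Its ends lie in distinct regions $A$ and $B$, and we charge the build to the edge $AB$ of $G_j$. It suffices to show that no edge is charged three times.

Consider two successive builds charged to $AB$. Throughout the period between them, the classes containing $A$ and $B$ are distinct, and the smaller of their ranks is $j$. Their link owns a trial after the first build and has none just before the second. Fusion never leaves a link without a trial if it had one. So a trial of this link was abandoned in item 2. That trial had level $j$, which means that one of the two classes passed from rank $j$ to a larger rank.

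This can happen only once for the class containing $A$ and once for the class containing $B$. Three charges would require both events. But then both ranks would exceed $j$ at the third build, which is impossible. $\square$

LEMMA 5.2. *The second implementation performs the greedy run in expected time $O(N\min\{\sqrt m,\mu\log N\}\log(2k)\log N)$.*

PROOF. In one step, the arcs that cease to be candidates are those leaving $u$ and those joining $X$ and $Y$. So items 1 and 3 keep the stored arcs correct. Items 2–4 ensure that every active link owns a trial of the required form. The choices are therefore the greedy ones.

By Lemma 5.1, the number of calls to $\mathtt{new}$ and $\mathtt{insert}$ satisfies

$$T\le4\sum_{j=0}^{\lfloor\log N\rfloor}\min\{2^jm,\ \mu N,\ N^2/2^j\}.$$

The middle term gives $T\le4\mu N(1+\log N)$. Alternatively, use the first term when $2^j\le N/\sqrt m$ and the last term otherwise. The two geometric sums give $T\le16N\sqrt m$. In particular, $\log(N+T)=O(\log N)$.

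It remains to bound the bookkeeping. Links are kept in a dictionary indexed by the names of their ends. Each class has doubly linked lists of its occurrences, its links, and the owned trials of which it is the near end.

Item 1 examines each arc at most once during the run. Each trial examined in item 2 is abandoned or receives an insertion. In item 3 we rename the class of smaller size. The work for each of its links is charged to an end, in that class, of an arc of the link. The class containing this end at least doubles in size, so the total work is $O(m\log N)$. A link needing a build in item 4 comes from a link that lost its trial in item 2, so it is found without a search.

The queue changes only when an arc is removed, a link is deleted or fused, or a trial is built or reported. There are $O(m+T)$ such events. The initial builds give $m\le2T$, and Lemma 4.4 completes the proof. $\square$

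PROOF OF THEOREM 4.1. Run the two implementations on separate copies of the input, alternating their instructions, and stop when either finishes. Apply Lemmas 4.5 and 5.2. $\square$

## 6. MAINTAINING THE TRIALS

We now prove Lemma 4.4. The proof has three parts. We store the tuples $\Phi^t$ as trees with shared subtrees, we track which trees are equal under $I$, and we read off the values (2) from counters. Put $L=\lceil\log(k+1)\rceil\le\log(2k)$.

**Trees.** Regard $R(r_1,\dots,r_n)$ as the string $R\,r_1\cdots r_n$. For each possible length, fix an ordered full binary tree shape with that many leaves and height at most $L$. Every $\Phi\in S$ gets a *base tree* of this shape, whose leaves spell $\Phi$. The base trees have $O(N)$ nodes in all.

For each trial $t$ and each $\Phi\in S_t$ we keep an *entry*, stored in a dictionary under $(t,\Phi)$ and in a list belonging to $t$. The entry points to the top node of a tree spelling $\Phi^t$. Call a place in the shape *touched* if an overwritten leaf lies at or below it. At an untouched place, the entry's tree uses the node of the base tree. At a touched place it uses a nonbase node. The label and children of a node never change.

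An insertion creates a leaf labeled $v_t$ and copies the path above it. It starts from the base tree if the entry is new. This creates at most $L+1$ nodes.

A meld moves the entries of the trial with fewer occurrences into the other trial. Charge each moved entry to one of its occurrences. The occurrence set containing that occurrence at least doubles, so there are $O(T\log(2T))$ moves in all.

If both trials have an entry for $\Phi$, we *combine* their trees recursively from the top. If one of the two current nodes is a base node, return the other. Otherwise the place is touched in both trees. It is not a leaf, since the occurrence sets are disjoint. In this case create a node whose children are the combinations of the corresponding children.

The number of nodes created by a combination is the number of places touched in both trees. Consider the number of touched places summed over all entries. An insertion raises this sum by at most $L+1$, and a combination lowers it by the number of nodes it creates. So combinations create at most $T(L+1)$ nodes altogether. There are at most $T$ combinations, since each removes an entry. Thus $M=O(N+TL)$ nodes are ever created, with $O(M)$ work.

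**Blocks.** Two nodes are *congruent* if their trees have the same shape and corresponding leaves carry the same relation symbol or references of the same class. The top nodes of two tuples are congruent exactly when the tuples have the same image under $I$.

We maintain the congruence classes by the standard congruence closure method [10, 15], which we recall because the counters depend on it. The nodes are partitioned into named *blocks*, and a pending list holds pairs of nodes whose blocks must be merged. Each new node starts in its own block. A new leaf is paired with the first leaf having its label. The operation $\mathtt{union}(r,r')$ pairs the first leaves labeled $r$ and $r'$.

The *signature* of an internal node is the ordered pair of the block names of its children. Whenever an internal node is created or its signature changes, we look up the signature in a dictionary. If a node is stored there, we pair the two nodes. Otherwise we store this node. Names are never reused, so obsolete signatures do no harm. To merge two blocks, we give the nodes of one the name of the other and recompute the signatures of their parents. The pending list is emptied before an operation ends.

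Only congruent nodes are ever paired. Conversely, when the list is empty, leaves with equivalent labels share a block, and so do internal nodes with equal signatures. By induction on height, the blocks are then exactly the congruence classes.

**Counters.** A block is *marked* if it contains the top node of a base tree. The marked blocks thus correspond to the tuples of $I(S)$. Each entry $(t,\Phi)$ keeps a *token* labeled $t$ in the block of the top node of $\Phi$. It keeps a second token in the block of the top node of $\Phi^t$, provided that this block is unmarked. By (2),

$$\mathtt{val}(t)=\#\{\text{marked blocks with a }t\text{-token}\}-\#\{\text{unmarked blocks with a }t\text{-token}\}.$$

Each block has a doubly linked list of its tokens, and a dictionary gives the number of $t$-tokens in each block. We can therefore place, remove, move or relabel a token, and adjust the affected values, in constant expected time.

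An insertion removes the entry's old second token, if any, and places at most two tokens. Moving an entry in a meld relabels its tokens. A combination removes the superseded tokens and places at most one. So at most $3T$ tokens are ever placed.

When an unmarked block merges with a marked block, we first remove all tokens of the unmarked block. Marks are permanent, and each token is removed at most once. In every merge, the remaining tokens of the renamed block are moved to the surviving block.

**Running time.** Define the *mass* of a block as the number of its nodes, plus the number of child pointers to these nodes, plus the number of tokens ever placed in it or in blocks merged into it. We always rename the block of smaller mass. Apart from token removals, the work of a merge is proportional to that mass, and so is the number of pending pairs it generates.

Masses add under merging and never decrease, and their total is $O(M+T)$. Each unit of mass is therefore charged $O(\log(M+T))$ times. Including the work on trees and entries, the total is $O((N+TL)\log(N+T))$.

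**Reports.** Each $\mathtt{new}$, $\mathtt{insert}$ or $\mathtt{meld}$ reports its own trial, which gives $O(T)$ reports. Otherwise, $\mathtt{val}(t)$ can change only in a block merge, and only in one of two ways. Either the $t$-tokens of a block are removed, or two blocks that both have $t$-tokens become one. We detect these events while handling the tokens and report $t$.

Each such event lowers the number of pairs $(t,B)$ for which the block $B$ has a $t$-token. That number starts at zero and rises only when a token is placed. There are thus at most $3T$ such reports. This proves Lemma 4.4, and with it Theorem 4.1. $\square$

## 7. CONCLUSIONS

The closest earlier work is [8]. We take from it the model, the greedy rule, and the plan of keeping priorities current by recording the effects of hypothetical merges. We know of no later improvement of its running time. Other work on collective entity resolution, such as [5], uses greedy merging with different objectives.

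Our tools also have earlier sources. The blocks of Section 6 are the congruence closure of Downey, Sethi and Tarjan [10], in the incremental form of Nieuwenhuis and Oliveras [15]. Path copying comes from persistent data structures [11], and the amortized combination of trees of a fixed shape is folklore. Colored e-graphs [16] also share one congruence structure among several hypothetical equalities. Working on the smaller side of each pair is standard in triangle listing [7] and set intersection [12].

There is a close parallel in average-linkage graph clustering. Dhulipala et al. [9] give an $\tilde O(n\sqrt m)$ algorithm for that problem, which is nearly linear on graphs excluding a fixed minor. Bateni et al. [4] reduce triangle detection to it and give a faster algorithm for shallow hierarchies. In that problem, the score of a pair is determined by edge weights and cluster sizes. In hardening it counts coinciding tuples, and it can change when two other classes merge.

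We have shown that exact greedy hardening needs only a factor $k\log(2k)$, in place of $k^3$, on bipartite, transitive and bounded-depth inputs, and that it takes expected time $\tilde O(|S|k\sqrt m)$ in general. We do not obtain nearly linear time on all inputs. By Theorem 3.1, that would require a nearly linear algorithm for triangle detection. It remains open whether the factor $\log(2k)$ can be removed, and whether fast matrix multiplication can improve the exponent $3/2$.
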